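\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\ED}{ED}
\DeclareMathOperator{\LCS}{LCS}
\DeclareMathOperator{\Sim}{sim}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bm}{\mathbf m}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Loss-Augmented Inference with the Edit-Distance\\ Admits No Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin-based algorithms for structured prediction maximize, or sum, a combination of score and loss over all outputs. For sequences and the Hamming loss, this is a dynamic program. We show that for the edit-distance it cannot even be approximated. There is a constant $\gamma>0$ such that, unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm solves loss-augmented inference on sequences of length $l$ to within $\gamma l$. This holds for binary labels, unit edit costs, a single reference sequence and a chain model of constant order. The hardness covers additive and multiplicative margins, the loss-augmented conditional random field objective, and its gradient.

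The proof has two parts. The first simulates an interactive proof by the alignment of two binary strings, with a gap proportional to their length. The second builds an alignment problem that detects inconsistencies in a sequence at all scales at once.
\end{abstract}

\section{Introduction}

In speech recognition, pronunciation modeling and handwriting recognition, a predicted sequence is judged by its edit-distance to a reference. One would therefore like to train with that loss. Max-Margin Markov Networks (M3N) \citep{TGK}, StructSVM \citep{TJHA} and loss-augmented versions of Conditional Random Fields (CRF) \citep{LMP} can all be defined for an arbitrary loss. Each of them then needs to maximize or sum an expression involving the loss over all candidate outputs. The maximization is called \emph{loss-augmented inference}.

Cortes, Kuznetsov, Mohri and Yang \citep{CKMY} supplied the statistical justification for this approach. Their margin bounds hold for every bounded definite loss, and the edit-distance is their main example of a loss that earlier analyses had missed. The bounds lead to a loss-augmented CRF objective, VCRF. Appendix D of their paper announces an efficient gradient computation for the edit-distance, but carries it out only for losses that decompose along the chain. Algorithms for the edit-distance appear in \citep{CKMW,CKMSY}. They rely on weighted determinization, and their cost depends on the size of an automaton for which no polynomial bound is available.

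Polynomial-time inference is known for several other non-decomposable losses, namely those that depend on a few additive statistics of the output \citep{Joachims,BN}. The edit-distance is not of this form. Still, it is computed by a dynamic program that runs along the chain, and a learner can tolerate an error of $\e l$ on sequences of length $l$. One could thus hope for an approximation scheme.

This paper shows that there is none, under a standard assumption. The problem is hard to approximate within a \emph{constant fraction of the range of the loss}, already for binary chain models in which ordinary decoding takes linear time. Consequently, the empirical margin losses in the bounds of \citep{CKMY} cannot be evaluated to a fixed normalized accuracy, and the announced gradient computation cannot run in polynomial time in the worst case. One of our tools also gives unconditional lower bounds of $n^{\Omega(1/\log\log n)}$ on the fat-shattering dimension and on the communication complexity of the approximate edit-distance.

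Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the main theorem and the embedding on which it relies, and compares them with earlier work. Section~\ref{sec:game} introduces the game at the center of the reduction. Section~\ref{sec:algo} draws the consequences for learning algorithms. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

The output space is $\{0,1\}^l$. We consider one training example, omit its input from the notation, and write $z$ for its reference output.

{\bf Loss function}. The edit-distance $\ED(y,z)$ is the least number of insertions, deletions and substitutions that turn $y$ into $z$. We write $\LCS(y,z)$ for the length of a longest common subsequence.

{\bf Scoring functions}. A scoring function is \emph{Markovian of order $q$} if
$h(y)=\sum_{s=1}^l h_s(y_{s-q+1},\ldots,y_s)$, where the tables $h_s$ are given explicitly and indices below $1$ are ignored. The Viterbi algorithm maximizes such a function in time $O(2^ql)$.

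A \emph{constraint system of order $q$} forbids, for each $s$, some values of $(y_{s-q+1},\ldots,y_s)$. We identify it with the set $\cV$ of strings that violate no constraint. Its scoring function is
\[
h_\cV(y)=-2l\cdot(\text{number of constraints violated by } y).
\]
This is a linear hypothesis with a single Markovian feature.

{\bf Surrogate losses}. The additive margin loss, the multiplicative margin loss and the VCRF loss of \citep{CKMY} are, with margin parameter $1$,
\begin{align*}
L^{\rm add}(h,z)&=\max_y\ \big[\ED(y,z)+h(y)-h(z)\big],\\
L^{\rm mult}(h,z)&=\max_y\ \ED(y,z)\big(1+h(y)-h(z)\big),\\
L^{\rm crf}(h,z)&=\log\sum_y e^{\ED(y,z)+h(y)-h(z)}.
\end{align*}

{\bf Complexity assumption}. QP denotes deterministic time $2^{(\log n)^{O(1)}}$, which is called quasi-polynomial. Our hardness statements assume ${\rm NP}\not\subseteq{\rm QP}$. We use the PCP theorem \citep{ALMSS} in the following form. There are a constant $\delta_0>0$ and a polynomial-time map from 3-CNF formulas to 3-CNF formulas that preserves satisfiability, and that sends each unsatisfiable formula to one in which every assignment falsifies at least a fraction $\delta_0$ of the clauses.

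\section{General hardness results for the edit-distance}
\label{sec:main}

\subsection{Loss-augmented inference}

Let $D(\cV,z)=\max_{y\in\cV}\ED(y,z)$. The following is our main result.

\begin{theorem}
\label{th:main}
There are constants $\gamma>0$ and $q$, and a quasi-polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a constraint system $\cV\subseteq\{0,1\}^l$ of order $q$, a string $z\in\cV$ and a number $\theta$, such that
\begin{align*}
\varphi\text{ satisfiable}&\ \Longrightarrow\ D(\cV,z)\ge\theta+\gamma l,\\
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ D(\cV,z)\le\theta.
\end{align*}
The algorithm also outputs at most $\gamma l/100$ positions whose bits determine each element of $\cV$.
\end{theorem}

The chain carries only a constant number of bits from one position to the next. All long-range structure in the reduction must therefore be checked by the alignment of $y$ with $z$.

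\subsection{Embedding inner products}

Our first tool shows that the comparison of two binary strings can look up an entry of an arbitrary table.

\begin{theorem}
\label{th:embed}
For every $\e>0$ there are constants $0<\Delta\le\alpha\le1$, with $1/\Delta$ an even integer, for which the following holds. For every $m$ there are $n=m^{O(\log\log m)}$ and maps $u,v\colon\{0,1\}^m\to\{0,1\}^n$, computable in time polynomial in $n$, such that
\[
\big|\ED(u(a),v(b))-(\alpha-\Delta\,a\cdot b)\,n\big|\le\e\Delta n
\]
whenever the integer inner product $a\cdot b$ is $0$ or $1$.
\end{theorem}

The point is that $\Delta$ does not depend on $m$. The alignment plays the prover in a sum-check protocol, and each message is a cyclic shift. Neither string can see the shift. Each sees only its own position, which is an additive share of the message. This suffices because the sum-check verifier is linear until its last step.

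\begin{corollary}
\label{cor:fat}
There is a constant $c>0$ such that, for infinitely many $n$, both of the following are at least $n^{c/\log\log n}$:
\begin{enumerate}
\item the fat-shattering dimension at scale $c$ of $\{z\mapsto\ED(y,z)/n: y\in\{0,1\}^n\}$;
\item the randomized communication complexity of approximating $\ED$ on $\{0,1\}^n$ within a factor $1+c$.
\end{enumerate}
\end{corollary}

\subsection{Special cases and comparisons}

{\bf Hamming loss}. With the Hamming loss, all three surrogates are computed exactly by dynamic programming. The class in Corollary~\ref{cor:fat}, which is the loss class of the constant predictors, then has fat-shattering dimension $O(1/c^2)$ for every $n$. The two losses are thus separated both computationally and in capacity.

{\bf String selection problems}. Median string and farthest string are NP-hard \citep{HC,LLMWZ}, but those problems have many reference strings. We know of no earlier inapproximability result for loss-augmented inference with the edit-distance.

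{\bf Interactive proofs and strings}. The sum-check protocol is due to Lund et al.\ \citep{LFKN}. Aaronson and Wigderson \citep{AW} applied it to inner products, and Boneh et al.\ \citep{BBCGI} ran it on additively shared data. Chen et al.\ \citep{CGLRR} translated interactive proofs into approximate LCS over large alphabets. For the edit-distance, the gap has to be a constant fraction of the length of the strings, and Theorem~\ref{th:embed} provides this.

Recursive cyclic shifts were used by Andoni, Krauthgamer and Onak \citep{AKO} to prove \emph{query} lower bounds. The best earlier \emph{communication} lower bound that we know for constant-factor approximation is roughly logarithmic \citep{AJP}. Unlike ours, it applies to every constant factor.

\section{Shift games}
\label{sec:game}

Theorem~\ref{th:embed} allows us to replace alignments by a simpler object. A \emph{board} with $N$ steps over an alphabet $\Sigma$ is a family of bits $A_t(a,j)$, for $t\in[N]$, $a\in\Sigma$ and $j\in\Z$. Given a word $\ba\in\Sigma^N$, a \emph{path} occupies a position $j_t\in\Z$ at each step. Step $t$ is \emph{rewarded} if $A_t(a_t,j_t)=1$. The \emph{score} of the path is
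\[
3\sum_t A_t(a_t,j_t)-2\,\TV(j),
\]
where $\TV(j)$ is the total distance traveled. This distance includes the move from the starting position to $j_1$ and a final move after the last step. Let $\val(\ba)$ be the largest score of a path that starts and ends at $0$. The position models the offset between two aligned strings.

\begin{lemma}
\label{lem:strings}
For every $\e\in(0,1/100]$ there is an integer $K$ with the following property. Given a board with $N$ steps over a fixed alphabet, one can compute in time quasi-polynomial in $N$ numbers $\ell\ge N$ and $\theta_0$, a string $z\in\{0,1\}^{KN\ell}$ and strings $Y_t(a)\in\{0,1\}^{K\ell}$ such that, for every word $\ba$,
\[
\Big|\ED\big(Y_1(a_1)\cdots Y_N(a_N),z\big)-\theta_0+\tfrac{\ell}{2}\val(\ba)\Big|\le8\e\ell N.
\]
\end{lemma}

Maximizing the edit-distance thus amounts to minimizing $\val$. The next theorem is the core of the paper.

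\begin{theorem}
\label{th:game}
There are constants $\gamma_0\in(0,1/2)$ and $k_0$, and a quasi-polynomial-time reduction from a 3-CNF formula $\varphi$ to a board with $N$ steps over $\F_2^{k_0}$ and a divisor $N_0$ of $N$, with the following property. Call a word \emph{admissible} if it is constant on each of the consecutive groups of $N_0$ steps.
\begin{enumerate}
\item If $\varphi$ is satisfiable, some admissible word has $\val(\ba)\le\gamma_0N$.
\item If $\varphi$ is unsatisfiable, every admissible word has $\val(\ba)\ge2\gamma_0N$.
\end{enumerate}
\end{theorem}

The difficulty lies in the second statement. The word is meant to encode an assignment, but it may be spliced from many encodings, a little at each of about $\log N$ scales. A test that examines one scale then sees a vanishing fraction of the damage. Nor can the path describe the word in detail, since moving is costly.

Our board lets the path collect the inconsistencies of all scales together. The position of the path encodes a claim about the assignment, and its \emph{velocity} is the net fraction of the word that supports this claim. Parts of the word that support contradictory claims push the path in opposite directions, so their rewards can be collected without net movement. On a correct encoding, all support points the same way and there is nothing to collect. The cancellation is in the spirit of majority voting \citep{BM} and generalized minimum distance decoding \citep{Forney}. The velocities of the nested scales telescope, so the path pays for its movement once rather than once per scale.

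\section{Algorithms}
\label{sec:algo}

\begin{corollary}
\label{cor:algo}
Let $\gamma$ and $q$ be as in Theorem~\ref{th:main}, and assume ${\rm NP}\not\subseteq{\rm QP}$. Given $z\in\{0,1\}^l$ and a Markovian scoring function $h$ of order $q$, no quasi-polynomial-time algorithm can do any of the following:
\begin{enumerate}
\item approximate $L^{\rm add}(h,z)$ or $L^{\rm mult}(h,z)$ within $\gamma l/3$, or find a string that attains either maximum within $\gamma l/3$;
\item approximate $L^{\rm crf}(h,z)$ within $\gamma l/3$;
\item approximate within $1/4$ the partial derivatives of $L^{\rm crf}(h,z)$ with respect to the weights of the features $y\mapsto y_s$.
\end{enumerate}
\end{corollary}

The first item is the subproblem solved at each step of M3N and StructSVM. The values in the reduction lie in $[0,l]$, so it applies equally to the clipped margin losses of \citep{CKMY}. The last two items concern VCRF. All three extend to every larger alphabet, since the constraints can forbid the additional letters.

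The corollary is about these objectives. It does not apply to learners that never evaluate them, such as the structured perceptron \citep{Collins}. It also does not apply to the VStructBoost objective of \citep{CKMY}, which is a partition function times an expected loss and can be estimated by sampling.

\section{Conclusion}

Margin theory treats the Hamming loss and the edit-distance alike. We showed that the resulting objectives are very different: for binary chain models, they are computable in linear time in the first case and admit no approximation scheme in the second, unless ${\rm NP}\subseteq{\rm QP}$. The constant $\gamma$ is very small, the reduction is quasi-polynomial, and it uses a weight of order $l$ to forbid transitions. We leave open whether a polynomial reduction exists, and whether the result persists for bounded weights or for unary features.

\appendix

\section{Proofs}
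\label{app:proofs}

Appendices~\ref{app:round}--\ref{app:embed} prove Theorem~\ref{th:embed}, and Appendix~\ref{app:strings} proves Lemma~\ref{lem:strings}. Appendices~\ref{app:board}--\ref{app:unsat} prove Theorem~\ref{th:game} and can be read independently. Appendix~\ref{app:final} assembles the main results. Expectations over finite sets are uniform unless stated otherwise.

\subsection{Composition lemma}
\label{app:round}

For strings $u,v$ of length $n$, let $\Sim(u,v)=\LCS(u,v)/n$. Let $d_\lambda(u,v)$ be $1/n$ times their edit-distance when a substitution costs $1$ and an insertion or deletion costs $\lambda$.

\begin{lemma}
\label{lem:round}
Let $p\ge8$ and $R\ge1$, and let $u_{t,r}$, $v_{s,r}$ be strings of length $n$, for $t,s,r\in\Z_p$. Let $U_t$ be the concatenation of $u_{t,0},\ldots,u_{t,p-1}$, with each letter $x$ of $u_{t,r}$ replaced by the tagged letter $(r,x)$. Let $U=(U_0\cdots U_{p-1})^R$, and define $V_s$ and $V$ in the same way. Then
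\begin{align*}
\Sim(U,V)&\le\max\Big\{\tfrac34,\ \max_{t,s}\E_r\Sim(u_{t,r},v_{s,r})\Big\},\\
d_\lambda(U,V)&\le\frac{2\lambda}{R}+\min_{\mu\in\Z_p}\E_{t,r}d_\lambda(u_{t,r},v_{t+\mu,r}).
\end{align*}
\end{lemma}

\begin{proof}
Call the copies of the $U_t$ and $V_s$ blocks. Rotating $V$ by $\mu$ blocks takes at most $2p$ insertions and deletions of blocks, out of $pR$ blocks. This gives the second bound.

For the first bound, let $\theta$ be its right-hand side and fix a common subsequence. Join two blocks by an edge if they contain a matched pair of letters. Edges do not cross, so each connected component is a run of consecutive edges. A component with $e$ edges has $e+1$ blocks. It suffices to show that it contains at most $\theta(e+1)pn/2$ matches.

For $e=1$ this holds because matched letters have equal tags. Let $e\ge2$. Consecutive edges share a block, so the tags of the matches are non-decreasing along the whole component. Hence at most $p+e-1$ pairs (edge, tag) occur, each with at most $n$ matches. Finally, $p+e-1\le\frac38(e+1)p$ for $e\ge2$ and $p\ge8$.
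\end{proof}

\subsection{Reduction to a binary alphabet}

\begin{lemma}
\label{lem:binary}
For every $\zeta>0$ there is an integer $\lambda$ such that every finite alphabet $\Gamma$ has an encoding $\Phi\colon\Gamma\to\{0,1\}^{\lambda k}$, with $k=\lceil\log_2|\Gamma|\rceil$, computable in time polynomial in $|\Gamma|$ and satisfying, for all $u,v\in\Gamma^n$,
\[
1-\Sim(u,v)-2\zeta\ \le\ \frac{\ED(\Phi(u),\Phi(v))}{2kn}\ \le\ d_\lambda(u,v).
\]
\end{lemma}

\begin{proof}
We first pass to a constant alphabet by a greedy code, as in \citep{SZ}. Choose $q_0$ with $q_0^\zeta\ge8$. At most $4^kq_0^{(1-\zeta)k}$ words of $[q_0]^k$ have a common subsequence longer than $\zeta k$ with a given word. So there is a code $C\colon\Gamma\to[q_0]^k$ whose distinct words have $\LCS$ at most $\zeta k$.

Consider a common subsequence of $C(u)$ and $C(v)$, and join codewords by edges as in the previous proof. There are fewer than $2n$ edges, and each edge between different codewords carries at most $\zeta k$ matches. The remaining edges form non-crossing components, each consisting of copies of one codeword. A component with $x$ copies on one side and $x'$ on the other carries at most $k\min(x,x')$ matches. These minima sum to at most $\LCS(u,v)$. Hence $\Sim(C(u),C(v))\le\Sim(u,v)+2\zeta$.

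Next, let $\lambda=q_0+6$ and encode $a\in[q_0]$ by $B(a)=11\,0^a\,1\,0^{q_0+1-a}\,11$. Set $\Phi=B\circ C$. Distinct words $B(a)$ differ in two positions, which gives the upper bound. For the lower bound, it remains to show that $\ED(B(x),B(x'))\ge2(|x|-\LCS(x,x'))$.

An optimal alignment cuts $B(x')$ into consecutive pieces, one for each word $B(x_i)$, whose distances add up to the total. Suppose a piece is within one edit of $B(a)$. Then it begins with $110$ or ends with $011$, and by symmetry we assume the former. The pattern $110$ occurs only at the start of a word $B(b)$ of $B(x')$. So the piece is $B(b)$ without its last letter, or $B(b)$, or $B(b)1$.

In the middle case, the edit can only be a substitution, so $a=b$. In the other two cases, counting ones and runs of ones shows that the edit is in the last run, so again $a=b$. Thus each piece of cost at most $1$ contains more than half of a word equal to $B(x_i)$. There are at most $\LCS(x,x')$ such pieces.
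\end{proof}

\subsection{Proof of Theorem~\ref{th:embed}}
\label{app:embed}

{\bf Protocol}. Alice holds $a$ and Bob holds $b$. In a \emph{round} over $\F_p$, a prover gives $t\in\F_p$ to Alice and $s\in\F_p$ to Bob. Then both receive a uniform coin $r\in\F_p$. Alice and Bob never communicate.

Let $m_0$ be a large constant. If $m>m_0$, let $D=\lceil\log_2m\rceil$ and choose a prime $p\in[D^2,2D^2]$. Pad $a,b$ with zeros, and let $\tilde a,\tilde b$ be their multilinear extensions to $\F_p^D$. The parties run the sum-check protocol on the claim $\sum_{x\in\{0,1\}^D}\tilde a(x)\tilde b(x)=1$. The current claimed value is $c=c^B-c^A$, where Alice holds $c^A$ and Bob holds $c^B$. Initially $c^A=0$ and $c^B=1$.

Step $i\in[D]$ uses two rounds. Their differences $s-t$ define $g_1$ and $g_2$, and hence
\[
g(X)=\tfrac12(c-g_1-g_2)+g_1X+g_2X^2 .
\]
This is the general polynomial of degree at most $2$ with $g(0)+g(1)=c$. The first coin is ignored and the second is $r_i$. The new claimed value $g(r_i)$ is linear in $(c,g_1,g_2)$, so each party can update its own share.

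After $D$ steps, Bob forms the unit vector $b'\in\{0,1\}^{\F_p^2}$ supported on $(\tilde b(r),c^B)$. Alice forms the indicator $a'$ of $\{(x,y):\tilde a(r)x=y-c^A\}$. Then $a'\cdot b'\in\{0,1\}$, and it equals $1$ exactly when the final claim $\tilde a(r)\tilde b(r)=c$ is true.

If $a\cdot b=1$, sending the true partial sums makes $a'\cdot b'=1$, whatever shares Alice receives. If $a\cdot b=0$, then $a'\cdot b'=1$ with probability at most $2D/p\le2/D$, because distinct quadratics agree in at most two points.

We repeat this stage on $(a',b')$ until the length is at most $m_0$, and then pad it to $m_0$. The new length is at most $4D^4$. For large $m_0$, the parameter $D$ therefore at least halves in each stage. The total error is then at most $4/\log_2m_0\le\e/2$, and the number of rounds is $\rho=O(\log m)$.

Define two values $\omega^-\le\omega^+$ in $[0,1]$ by backward induction. At the end of the protocol, both equal the final inner product. Before a round, $\omega^+$ is obtained by applying $\max_{t,s}\E_r$, and $\omega^-$ by applying $\max_\mu\E_{t,r}$ with $s=t+\mu$. We have shown that, initially, $\omega^-=1$ if $a\cdot b=1$, and $\omega^+\le\e/2$ if $a\cdot b=0$.

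{\bf Strings}. To final vectors $a,b\in\{0,1\}^{m_0}$, assign the strings
\[
\#^{3m_0}(1,a_1)\cdots(m_0,a_{m_0})\qquad\text{and}\qquad \#^{3m_0}(1,2-b_1)\cdots(m_0,2-b_{m_0}).
\]
With $\Delta_0=1/(4m_0)$, they satisfy $\Sim=\frac34+\Delta_0\,a\cdot b$ and $d_\lambda\le\frac14-\Delta_0\,a\cdot b$. Going backward, we apply Lemma~\ref{lem:round} once per round. This assigns a string to each state of Alice and to each state of Bob. By induction, the initial strings satisfy
\[
\Sim\le\tfrac34+\Delta_0\omega^+,\qquad d_\lambda\le\tfrac14-\Delta_0\omega^-+2\lambda\rho/R .
\]
Take $\lambda$ from Lemma~\ref{lem:binary} with $\zeta=\e\Delta_0/4$, let $R=\lceil2\lambda\rho/(\e\Delta_0)\rceil$, and apply $\Phi$. The claimed inequality follows with $\alpha=1/(2\lambda)$ and $\Delta=1/(2m_0\lambda)$. Each round multiplies the length by $Rp^2=(\log m)^{O(1)}$, so $n=m^{O(\log\log m)}$. \qed

\subsection{Proof of Lemma~\ref{lem:strings}}
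\label{app:strings}

Take $\alpha$ and $\Delta$ from Theorem~\ref{th:embed}. Let $G=\lceil\e^{-2}\rceil$, $K=3(4G+1)/(2\Delta)$ and $m=KN$, and take $n,u,v$ from that theorem. The map $u$ is injective, so $n\ge m$. Let $g=Gn$ and $\ell=4g+n$. Then $K\Delta n=3\ell/2$.

We protect strings by long runs, as in \citep{BK}: for $x\in\{0,1\}^n$, let $[x]=0^g1^g\,x\,1^g0^g$. Let $e_1,\ldots,e_m$ be the unit vectors, and set
\[
z=[v(e_1)]\cdots[v(e_m)].
\]
For $i\in[m]$, let $t(i)=\lceil i/K\rceil$, and let $f_i(a)\in\{0,1\}^m$ have $s$-th entry $A_{t(i)}(a,s-i)$. The string $Y_t(a)$ is the concatenation of the $K$ blocks $[u(f_i(a))]$ with $t(i)=t$. Let $\theta_0=m\alpha n$.

\begin{lemma}
\label{lem:guard}
Suppose a substring $Z$ of $z$ satisfies $c=\ED([x],Z)\le\e g$. Then its two ends are within $5\e g$ of the ends of one block $[v(e_s)]$, and $c\ge\ED(x,v(e_s))$.
\end{lemma}

\begin{proof}
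In an alignment of cost $c$, each string has at most $c$ unmatched letters, and matched positions differ by at most $c$. Let $o$ be the offset of the left end of $Z$ from the nearest block boundary.

Suppose $o\ge0$. Among the first $g$ zeros of $[x]$, at least $\min(g,o)-2c$ can be matched only inside the middle part $1^gv(e_s)1^g$ of a block. That part has at most $n\le\e g$ zeros. Hence $\min(g,o)\le3c+n$, and $o\le4\e g$. If $o<0$, the last $g$ zeros give the same bound on $|o|$. Thus the alignment stays within $5\e g$ of the position-by-position alignment with one block $[v(e_s)]$.

Split $Z=Z_1Z_2Z_3$ so that $c=\ED(0^g1^g,Z_1)+\ED(x,Z_2)+\ED(1^g0^g,Z_3)$. Let the ends of $Z_2$ have offsets $o_1$ and $o_2$ from those of $v(e_s)$. Let $S$ be the suffix of $Z_1$ that begins with the first run $1^g$ of the block. It has length $g+o_1$.

The rest of $Z_1$ consists of zeros, so the ones of $0^g1^g$ can be matched only in $S$. Conversely, the letters of $S$ can be matched only to those ones, because the zeros of $S$ are too far from $0^g$. At least $|o_1|$ letters of one of the two strings are therefore unmatched, and $\ED(0^g1^g,Z_1)\ge|o_1|$. Symmetrically, the third term is at least $|o_2|$. The middle term is at least $\ED(x,v(e_s))-|o_1|-|o_2|$.
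\end{proof}

{\bf Upper bound}. Take an optimal path $j$ and consider the sequence $s_i=i+j_{t(i)}$. Each $s\in[m]$ is either hit when the sequence first reaches a value at least $s$, or is skipped by an upward move of the path. At most $\TV(j)/2$ values are skipped. Align the blocks given by these first hits, and insert or delete all other blocks. The cost is at most
\[
\sum_{i=1}^m\big(\alpha-\Delta A_{t(i)}(a_{t(i)},j_{t(i)})+\e\Delta\big)n+\ell\,\TV(j)
=\theta_0-\tfrac\ell2\val(\ba)+\tfrac32\e\ell N.
\]

{\bf Lower bound}. An optimal alignment cuts $z$ into $m$ pieces, one for each block of the other string, with costs $c_i$. Call $i$ \emph{cheap} if $c_i\le\e g$. For cheap $i$, let $J_i=s-i$, with $s$ given by Lemma~\ref{lem:guard}. Otherwise let $J_i=J_{i-1}$. We set $J_0=J_{m+1}=0$ and treat both of these indices as cheap.

Write $R_i=A_{t(i)}(a_{t(i)},J_i)$. A cheap index has $c_i\ge(\alpha-\Delta R_i-\e\Delta)n$. Any other index has $c_i\ge n/\e$, and so $c_i\ge n+(1-\e)c_i$. Consider two consecutive cheap indices with offsets $J\ne J'$. By comparing lengths, the costs strictly between them sum to at least $|J-J'|\ell-10\e g\ge(1-3\e)|J-J'|\ell$. Therefore
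\[
\sum_ic_i\ \ge\ \theta_0-\tfrac32\e\ell N-\frac\ell2\Big[\frac3K\sum_iR_i-2(1-4\e)\TV(J)\Big].
\]
For each residue modulo $K$, the corresponding subsequence of $J$ is a path that travels at most $\TV(J)$. Averaging over residues gives $\frac3K\sum_iR_i-2\TV(J)\le\val(\ba)$. Since $\val(\ba)\ge0$, the bracket is at most $\val(\ba)+12\e N$. \qed

\subsection{Construction of the board}
\label{app:board}

We first apply the PCP theorem to $\varphi$, and index its variables by $\{0,1\}^d$ with $d\ge2$. Let $\beta>0$ be a small constant, to be fixed at the end. The constants hidden in $O(\beta)$ and $O(\eta)$ below are absolute. Let $k_0=\lceil\log_2(1/\beta)\rceil$ and $k=k_0+\lceil\log_2d\rceil$.

{\bf Code}. There are levels $L,L-1,\ldots,0$, where $L=dk+2k-k_0$. A \emph{message} of level $i$ is a matrix over $\F_2$ with $k_i$ rows and with columns indexed by $\{0,1\}^{d_i}$. At the top, $(k_L,d_L)=(2k,d)$.

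For $i\ge1$, a message $X$ has one child for each nonzero $r\in\F_2^{k_i}$, called the \emph{type} of the child. There are $p_i=2^{k_i}-1$ types. The child is $\Pi_rX$, where $\Pi_r\colon\F_2^{k_i}\to\F_2^{k_i-1}$ is a fixed linear map with kernel $\{0,r\}$. If this leaves $k$ rows and $d_i>0$, we then \emph{fold} the child: columns $0x$ and $1x$ are stacked into a single column $x$ of height $2k$.

A message of level $0$ is thus a letter of $\F_2^{k_0}$. Summing geometric series gives
\begin{equation}
\label{eq:sum}
\sum_{i=1}^L\frac1{p_i}\le2d\,2^{-k}+2\cdot2^{-k_0}\le4\beta .
\end{equation}

{\bf Blocks}. Define
\[
\eta=\frac1{\lceil L/\beta\rceil},\qquad T=\frac{2^{6k+3}}{\eta},\qquad P=\frac{T^2}{\eta},\qquad Q=\frac{20P}{\eta^2},\qquad H=\frac{2^{8k}}{\eta^2}.
\]
A \emph{block} of level $0$ has $N_0=\eta^{-2}$ steps. A \emph{cycle} of level $i$ consists of $p_i$ blocks of level $i-1$, one of each type, in a fixed order. A block of level $i$ consists of $Q^{H+1}$ cycles, and so has $N_i=Q^{H+1}p_iN_{i-1}$ steps.

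The \emph{encoding} of a letter repeats it $N_0$ times. The encoding of a message of level $i$ fills each sub-block of type $r$ with the encoding of the child of type $r$.

{\bf Claims}. Fix a clause, with variables $x^1,x^2,x^3$. A \emph{claim} of level $i$ is a matrix in $\F_2^{k_i\times3}$. The \emph{true claim} of a message consists of the three columns indexed by the last $d_i$ bits of $x^1,x^2,x^3$.

For a claim $c'$ of level $i-1$, let $\phi(c')=c'$ if there is no fold between the two levels. If there is a fold, let $\phi(c')$ keep from each column the half selected by the corresponding bit of its variable. Define
\[
C(r,c')=\{c:\Pi_rc=\phi(c')\}.
\]
This is a coset of $\{r\xi^\top:\xi\in\F_2^3\}$. The true claim of a message lies in $C(r,c')$ when $c'$ is the true claim of its child of type $r$.

{\bf Rules and states}. A \emph{rule} of level $i$ assigns to each claim $c$ a set of directions $g(c)\subseteq\{-1,+1\}$. A \emph{state} $s$ of level $i\ge1$ has a velocity $v_s$, and it induces a rule $g_{s,r}$ of level $i-1$ for each type $r$. There are two kinds of states.
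\begin{itemize}
\item An \emph{assertion} consists of a claim $c$, a direction $o\in\{\pm1\}$ and a velocity $v_s\in\eta\Z$ with $0\le ov_s\le1$. It sets $g_{s,r}(c')=\{o\}$ if $c\in C(r,c')$, and $g_{s,r}(c')=\{-o\}$ otherwise.
\item A \emph{test} is a pair $(\vartheta,\xi)\in\F_2^{k_i}\times\F_2^3$, and has velocity $0$. If $\vartheta^\top r=0$, it sets $g_{s,r}(c')=\{(-1)^{\vartheta^\top c\,\xi}\}$, which does not depend on the choice of $c\in C(r,c')$. Otherwise it sets $g_{s,r}(c')=\emptyset$.
\end{itemize}
A rule $g$ \emph{permits} all states of velocity $0$, and all assertions with $o\in g(c)$. Each level has at most $T$ states, which we number from $1$.

{\bf Geometry}. Fix also a \emph{scale} $h_i\in[H]$ for each level $i\ge1$. Blocks of level $i$ are cut into \emph{windows} of length $B$, windows into \emph{epochs} of length $E$, and epochs into \emph{strips} of length $b$, where
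\[
b=Q^{h_i}p_iN_{i-1},\qquad E=b/\eta,\qquad B=Qb=20PE/\eta.
\]
At level $0$, both ``window'' and ``cycle'' mean a block. Measure time $t$ from the start of the window. The \emph{lines} of state $s$ are
\[
t\mapsto v_st+20E(s+nP),\qquad n\in\Z.
\]
They take integer values at strip boundaries. An epoch is \emph{clear} if, at its start, any two lines are at least $10E$ apart.

At most a fraction $\eta$ of the epochs of a window are not clear. Indeed, lines of equal velocity are at least $20E$ apart. For two states with different velocities, consider the difference of their lines modulo $20PE$ at the starts of the $20P/\eta$ epochs. It is uniform on a coset of a subgroup with spacing at most $2E$. It is therefore within $10E$ of zero for at most a fraction $2/P$ of the epochs. There are at most $T^2/2$ pairs of states.

{\bf Rewards}. We define recursively when position $j$ is \emph{rewarded} at step $t$ under a rule $g$.
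\begin{itemize}
\item At level $0$, with current letter $a$: if $j\equiv ot\pmod{1/\eta}$ for some $o\in g(a,a,a)$.
\item At level $i\ge1$: if $t$ is in a clear epoch, $j$ is within $3b$ of a line of a state $s$ permitted by $g$, and $j$ is rewarded at level $i-1$ under $g_{s,r}$. Here $r$ is the type of the sub-block that contains $t$.
\end{itemize}
Finally, number all choices of a clause and of scales $h_1,\ldots,h_L$ by $\omega\in[\Omega]$. The board has $N=\Omega N_L/\eta$ steps, cut into blocks of level $L$. It rewards position $j$ if, for some $\omega$, we have $|j-10N_L\omega|\le3N_L$ and $j$ is rewarded at level $L$, for the choice $\omega$, under the rule
\[
g_{\rm top}(c)=\begin{cases}\{-1,+1\}&\text{if the first row of $c$ falsifies the clause},\\ \emptyset&\text{otherwise.}\end{cases}
\]
The numbers $L,2^k,1/\eta,T,P,Q,H$ are polynomial in $d$. Hence $N=2^{d^{O(1)}}$, and the board is computable in quasi-polynomial time.

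\subsection{Satisfiable formulas}

Fix a clause and scales. For $\sigma\in\{-1,0,1\}$, the \emph{$\sigma$-score} of a part of a path is its score minus $\sigma$ times its displacement. A step that moves by $x$ contributes at most $3-|x|$ to the $\sigma$-score, and at most $0$ if it is not rewarded. Let
\[
\e_0=7\eta,\qquad \e_i=\e_{i-1}+3/p_i+21\eta .
\]
By \eqref{eq:sum}, $\e_L=O(\beta)$.

\begin{lemma}
\label{lem:sound}
Suppose a block of level $i$ encodes a message with true claim $c^*$, and $g(c^*)\subseteq\{\sigma\}$. Then, under $g$, every path has $\sigma$-score at most $\e_iN_i$ on this block.
\end{lemma}

\begin{proof}
Let $i=0$. If $g(c^*)$ is empty, there are no rewards. Otherwise, consider two consecutive rewarded steps, $\tau$ steps apart, with displacement $\sigma x$ between them. Then $x\equiv\tau\pmod{1/\eta}$, and this part of the path contributes at most $3-2|x|-x$. This is positive only for $-2\le x\le0$, which forces $\tau\ge1/\eta-2$. The total is at most $3+3N_0/(1/\eta-2)\le7\eta N_0$.

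Let $i\ge1$. We bound each epoch by $\e_iE$, and may assume that it is clear and contains a rewarded step. If the path is rewarded near two different lines, it travels at least $10E-2E-6b\ge3E$, and its $\sigma$-score is at most $0$. So assume that all rewards are near one line, of a permitted state $s$. Let $I$ be the interval from just after the first rewarded step through the last one. The rest of the epoch contributes at most $3$.

Define $\sigma'$ as follows. For a test, $\sigma'=(-1)^{\vartheta^\top c^*\xi}$. For an assertion, $\sigma'=o$ if $c=c^*$, and $\sigma'=-o$ otherwise. We use two facts.

First, let $c^*_r$ be the true claim of the child of type $r$. Then $g_{s,r}(c_r^*)\subseteq\{\sigma'\}$ for all $r$ except at most one. Since $c^*\in C(r,c_r^*)$, an exception requires an assertion with $c\ne c^*$ and $c-c^*=r\xi^\top$ for some $\xi$, and this determines $r$. We apply the induction hypothesis to the non-exceptional sub-blocks contained in $I$, and the bound of $3$ per step elsewhere. The $\sigma'$-score on $I$ is thus at most $(\e_{i-1}+3/p_i)E+6N_{i-1}$.

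Second, $(\sigma'-\sigma)v_s\le0$. This is clear if $v_s=0$. Otherwise $s$ is an assertion with $o\in g(c)$, and $o$ is the sign of $v_s$. If $c=c^*$, then $\sigma'=o=\sigma$. If $c\ne c^*$, then $\sigma'=-o$, and the inequality holds for every $\sigma$.

The displacement on $I$ is within $6b$ of $v_s|I|$. So the $\sigma$-score on $I$ exceeds the $\sigma'$-score by at most $12b$. The result follows from $3+6N_{i-1}+12b\le21\eta E$.
\end{proof}

Suppose $\varphi$ is satisfiable. Take a message of level $L$ whose first row is a satisfying assignment, and fill every block of level $L$ with its encoding. If a path is rewarded for two different values of $\omega$ within one such block, it travels at least $4N_L$, and its score there is negative. Otherwise Lemma~\ref{lem:sound} applies with $\sigma=0$, since $g_{\rm top}(c^*)=\emptyset$. Hence
\begin{equation}
\label{eq:yes}
\val(\ba)\le O(\beta)N .
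\end{equation}

\subsection{Unsatisfiable formulas}
\label{app:unsat}

Let $\kappa=1/400$. The next lemma says that a collection of claims either has a majority or is split by a test.

\begin{lemma}
\label{lem:agree}
Let $\bm$ be a measure of total mass $M$ on pairs $(r,c')$, in which each type $r$ has mass at most $1/p_i$. If $M\ge16/p_i$, one of the following holds.
\begin{enumerate}
\item For some claim $c$, the pairs with $c\in C(r,c')$ have mass at least $M/2$.
\item Some test assigns each of the two directions to pairs of mass at least $\kappa M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify each pair with its coset. Suppose two cosets, of types $r_1$ and $r_2$, are disjoint. Then the difference of their representatives has a column outside the span of $r_1$ and $r_2$. A uniform $\vartheta$ is orthogonal to $r_1$ and $r_2$ but not to that column with probability at least $1/8$. So a uniform test gives the two cosets opposite directions with probability at least $1/16$.

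Assume that the second alternative fails. Then every test gives opposite directions to two independent draws from $\bm/M$ with probability at most $2\kappa$. Hence two draws are disjoint with probability at most $32\kappa$. With probability at least $1-96\kappa-4/(p_iM)>1/2$, three draws $C_1,C_2,C_3$ intersect pairwise and have linearly independent types.

In that event, $C_1\cap C_2$ is a single claim $c$. Moreover, $c+r_1\xi_1^\top\in C_3$ and $c+r_2\xi_2^\top\in C_3$ for some $\xi_1,\xi_2$. Independence of the types forces $\xi_1=0$, so $c\in C_3$. Fixing the best choice of $C_1$ and $C_2$ gives the first alternative.
\end{proof}

We now decode an arbitrary word from the bottom up. Each window $W$ receives a claim $c_W$ and a \emph{mass} $\mu_W$, which measures the support for this claim that has survived cancellation. The lemma shows that the path can collect a fraction $\kappa$ of all the mass that has been lost.

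\begin{lemma}
\label{lem:complete}
Fix an admissible word and a clause. There are scales $h_1,\ldots,h_L$ and, for each window $W$ of each level $i$, a claim $c_W$, a mass $\mu_W\in[0,1]$ and an error $\delta_W\ge0$, with the following properties.
\begin{enumerate}
\item Let $g$ be a rule and let $v\in\{0\}\cup\{o\mu_W:o\in g(c_W)\}$. From any starting position, some path on $W$ has displacement exactly $v|W|$, stays within $2|W|$ of its start, and has score under $g$ at least
\[
\big(|v|+\kappa(1-\mu_W)-\delta_W\big)|W| .
\]
\item The average of $\delta_W$ over level $i$ is at most $\sum_{i'=1}^i1/p_{i'}+O((i+1)\eta)$.
\item If $i\ge1$, then $\mu_W\le\E_{W'}\big[\mu_{W'}1_{c_W\in C(r,c_{W'})}\big]$. Here $W'$ ranges over the windows of level $i-1$ in $W$, and $r$ is the type of the sub-block containing $W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a block of level $0$ with letter $a$, let $c_W=(a,a,a)$, $\mu_W=1$ and $\delta_W=4\eta$. For $v=0$, the path stays still. For $v=\pm1$, it moves by less than $1/\eta$ to reach the rewarded residue, advances by $v$ at each step, and finally undoes the first move. Its score is at least $N_0-4/\eta=(1-4\eta)N_0$.

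Let $i\ge1$, and suppose that the lower levels have been treated.

\emph{Choice of the scale.} We use an energy increment argument, as in the regularity lemma for words \citep{APP}. For an interval $I$ made of whole cycles of level $i$, define the measure
\[
\bm_I(r,c')=\E_{W'\subseteq I}\big[\mu_{W'}\,1_{W'\text{ has type }r\text{ and }c_{W'}=c'}\big].
\]
It has at most $2^{8k}$ coordinates and total mass at most $1$. Each type has mass at most $1/p_i$.

Cut the whole word into intervals of length $Q^hp_iN_{i-1}$, and let $F_h\in[0,1]$ be the average of $\|\bm_I\|_2^2$ over these intervals. Choose $h_i\in[H]$ with $F_{h_i}-F_{h_i+1}\le1/H$. This difference equals $\E\|\bm_S-\bm_W\|_2^2$, where $S$ is a uniform strip and $W$ is its window. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:flat}
\E\|\bm_S-\bm_W\|_1\le\sqrt{2^{8k}/H}=\eta .
\end{equation}

\emph{Choice of the state.} Fix $W$, and let $M$ be the total mass of $\bm_W$. We choose a state $s$ and two target masses $x^+$ and $x^-$, one for each direction.

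Suppose first that some claim $c$ lies in cosets of mass $M_1\ge M/2$, and let $M_2=M-M_1$. Set $c_W=c$, and let $\mu_W$ be $M_1-M_2$ rounded down to a multiple of $\eta$. Given $v$, let $s$ be an assertion of $c$ with velocity $v$, and let $o$ be its direction. The target is $M_2+|v|$ for direction $o$ and $M_2$ for direction $-o$. Note that $2M_2\ge M-\mu_W-\eta$.

If there is no such claim, set $\mu_W=0$ and choose $c_W$ arbitrarily. Then $v=0$. If $M\ge16/p_i$, let $s$ be the test given by Lemma~\ref{lem:agree}, and let $x^\pm=\kappa M$. Otherwise let $s$ be any test, and let $x^\pm=0$.

In all cases, property 3 holds and $g$ permits $s$. Each target is at most the mass of $\bm_W$ to which $s$ assigns that direction, and
\begin{equation}
\label{eq:plan}
x^+-x^-=v=v_s,\qquad x^++x^-\ge|v|+\kappa(M-\mu_W)-\eta-1/p_i .
\end{equation}

\emph{The path.} The path first moves to the nearest line of $s$, at distance at most $20PE=\eta B$. Consider a strip $S$. Let $M_S$ be its total mass, and let $\tau_S=\|\bm_S-\bm_W\|_1+\eta$. Each sub-window contributes at most $\eta$ to $\bm_S$. For each direction $\pm$, we can therefore greedily select sub-windows to which $s$ assigns that direction, with total contribution in $[x^\pm-\tau_S,x^\pm]$.

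On each selected sub-window $W'$, use the path from the induction hypothesis for the rule $g_{s,r}$ and velocity $\pm\mu_{W'}$. On the other sub-windows, use the path with velocity $0$. At the end of the strip, move back to the line. By \eqref{eq:plan}, this move has length at most $\tau_Sb$. At the end of $W$, undo the first move. Merging consecutive moves can only increase the score.

The displacement is exactly $vB$. Within a strip, the sub-windows start within $b$ of the strip's starting position, the path strays by at most $2|W'|\le b$ more, and the line moves by at most $b$. So the path stays within $3b$ of the line, and hence within $2B$ of its start. In clear epochs, it keeps all the rewards of level $i-1$.

Counting all those rewards, the score on $S$ divided by $b$ is at least
\[
x^++x^-+\kappa(1-M_S)-\E_{W'\subseteq S}\delta_{W'}-4\tau_S .
\]
The epochs that are not clear lose at most $3\eta B$. The first and last moves cost at most $4\eta B$. The average of $M_S$ over $W$ is $M$. By \eqref{eq:plan}, property 1 therefore holds with
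\[
\delta_W=\E_{W'\subseteq W}\delta_{W'}+4\E_{S\subseteq W}\tau_S+1/p_i+8\eta .
\]
Property 2 follows from \eqref{eq:flat}.
\end{proof}

The claims $c_W$ depend on the clause. We next relate them to assignments that do not.

Fix a variable $x$. Define the cosets $C_x(r,c')\subseteq\F_2^{k_i}$ as before, but for the single column that belongs to $x$. For a cycle $Y$ of level $i$ and $c\in\F_2^{k_i}$, define an \emph{agreement} $\chi_x(Y,c)\in[0,1]$. At level $0$, it is $1$ if $c$ is the letter of $Y$, and $0$ otherwise. At level $i\ge1$, let
\[
\chi_x(Y,c)=\E_{Y'}\ \max\{\chi_x(Y',c'):c\in C_x(r,c')\},
\]
where $Y'$ ranges over the cycles of level $i-1$ in $Y$, and $r$ is the type of its sub-block. This definition involves neither a clause nor scales.

Two columns $c\ne\tilde c$ share a coset only for the type $r=c-\tilde c$. By induction and \eqref{eq:sum}, for small $\beta$,
\begin{equation}
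\label{eq:unique}
\chi_x(Y,c)+\chi_x(Y,\tilde c)\le1+\sum_i1/p_i\le\tfrac65 .
\end{equation}
Property 3 of Lemma~\ref{lem:complete} gives, again by induction, for each column $c_W^\nu$ of $c_W$,
\begin{equation}
\label{eq:mass}
\mu_W\le\E_{Y\subseteq W}\chi_{x^\nu}(Y,c_W^\nu),\qquad\nu=1,2,3.
\end{equation}

Each cycle $Y$ of level $L$ defines an assignment, which gives $x$ the first bit of a maximizer of $\chi_x(Y,\cdot)$. By \eqref{eq:unique}, every column with the other first bit has agreement at most $3/5$.

Suppose $\varphi$ is unsatisfiable. By averaging, some clause is falsified by at least a fraction $\delta_0$ of these assignments. Apply Lemma~\ref{lem:complete} to that clause, and let $\omega$ be the resulting choice of clause and scales. For a window $W$ of level $L$, let $f_W$ be the fraction of its cycles whose assignment falsifies the clause. There are two cases.
\begin{itemize}
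\item If the first row of $c_W$ falsifies the clause, we use $v=\pm\mu_W$. Then $|v|+\kappa(1-\mu_W)\ge\kappa$.
\item Otherwise we use $v=0$. Each falsifying cycle has agreement at most $3/5$ with some column of $c_W$. Summing \eqref{eq:mass} over $\nu$ gives $3(1-\mu_W)\ge\frac25f_W$, so $\kappa(1-\mu_W)\ge\kappa f_W/8$.
\end{itemize}
The full path moves to $10N_L\omega$, follows these paths window by window, and returns to $0$. We always choose the sign of $v$ to point toward $10N_L\omega$. Every window then starts within $|W|$ of that position, so the path stays within $3N_L$ of it. The first and last moves cost $O(\Omega N_L)=O(\eta N)$. Hence every admissible word satisfies
\begin{equation}
\label{eq:no}
\val(\ba)\ge\big(\kappa\delta_0/8-O(\beta)\big)N .
\end{equation}
Let $\gamma_0=\kappa\delta_0/20$. For a sufficiently small constant $\beta$, \eqref{eq:yes} and \eqref{eq:no} prove Theorem~\ref{th:game}. \qed

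\subsection{Proofs of the main results}
\label{app:final}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By padding, we may assume that $\varphi$ is large. Apply Theorem~\ref{th:game}, and then Lemma~\ref{lem:strings} with $\e=\gamma_0/64$. Let $l=KN\ell$. Consider the largest distance from $z$ to the string of an admissible word. It is at least $\theta_0-\frac58\gamma_0\ell N$ if $\varphi$ is satisfiable, and at most $\theta_0-\frac78\gamma_0\ell N$ otherwise. The gap is $\gamma_0l/(4K)$.

It remains to describe these strings by local constraints. Each of them consists of $N/N_0$ \emph{segments}, and each segment depends on one letter of $\F_2^{k_0}$. Cut the segments into \emph{chunks} with lengths between $q/4$ and $q/2$. Overwrite the first $k_0+1$ bits of every chunk by a \emph{header}, consisting of a zero followed by the letter of the segment. In $z$, overwrite the same positions by ones. Each distance changes by at most $8(k_0+1)l/q$. This is at most $\gamma_0l/(16K)$ for a large enough constant $q$.

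Impose the following constraints:
\begin{itemize}
\item every chunk is the chunk prescribed by its header, where the all-ones header prescribes the chunk of $z$ and the unused headers are forbidden;
\item consecutive chunks of one segment have equal headers;
\item any two consecutive headers have the same first bit.
\end{itemize}
These constraints have order $q$. Their solutions are exactly $z$ and the strings of the admissible words, all with their headers. The theorem follows with $\gamma=\gamma_0/(8K)$. A solution is determined by the first header of each segment. These headers occupy at most $(k_0+1)N\le\gamma l/100$ positions, since $\ell\ge N$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algo}]
Take $h=h_\cV$, so that $h(z)=0$. Strings outside $\cV$ contribute at most $0$ to either maximum. Hence $L^{\rm add}=L^{\rm mult}=D(\cV,z)$. Both objectives can be evaluated at any given string in polynomial time, so the first item follows from Theorem~\ref{th:main}.

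In the sum that defines $L^{\rm crf}$, the strings outside $\cV$ contribute at most $2^le^{-l}$ in total, and each string in $\cV$ contributes at least $1$. So $0\le L^{\rm crf}-D(\cV,z)\le\log(|\cV|+1)\le\gamma l/100+1$. This gives the second item.

The derivative in the third item is $\Pr[y_s=1]-z_s$, where $y$ has probability proportional to $e^{\ED(y,z)+h(y)}$. Go through the determining positions of Theorem~\ref{th:main} one at a time. At each position, choose a bit whose estimated probability is at least $1/2$, and add the constraint that fixes it. Its true probability is at least $1/4$. For large $l$, the new constraint therefore retains at least a fifth of $\sum_ye^{\ED(y,z)}$, summed over the current solutions. At the end, a single solution $y$ remains, and the Viterbi algorithm finds it. It satisfies $\ED(y,z)\ge D(\cV,z)-(\gamma l/100)\log5$, which decides whether $\varphi$ is satisfiable.
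\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
Apply Theorem~\ref{th:embed} with $\e=1/4$. The strings $u(a)$ shatter $v(e_1),\ldots,v(e_m)$ with margin $\Delta/4$ around the level $\alpha-\Delta/2$. Also, for a small enough constant $c$, a $(1+c)$-approximation of $\ED(u(a),v(b))$ distinguishes $a\cdot b=0$ from $a\cdot b=1$. This task requires $\Omega(m)$ bits of randomized communication \citep{Razborov}. Finally, $m=n^{\Omega(1/\log\log n)}$.
\end{proof}

\end{document}
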